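# Copositivity and the approximation threshold of standard fractional quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the Standard Fractional Quadratic Problem (StFQP) can be approximated when the denominator matrix is positive-definite with condition number at most a fixed $\kappa$. Splitting one eigenvector into its positive and negative parts achieves the ratio $1/(1+\kappa)$, relative to the range of the objective. We prove that every larger constant ratio is NP-hard to achieve. In particular, the threshold for nonnegative principal component analysis is $1/2$. Without any complexity assumption, we show that the sum-of-squares hierarchies of copositive optimization need a linear number of levels to improve on this worst-case ratio. Sharp consequences for eigenvalue complementarity, the correction of infeasible linear systems and copositivity detection are also derived.

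## 1 Introduction

Copositive optimization turns nonconvex quadratic problems into linear problems over an intractable cone. Its usefulness therefore depends on how much is lost when this cone is replaced by a tractable one. For the Standard Quadratic Problem (StQP) little is lost: Bomze and de Klerk [9] showed that the usual approximation hierarchies yield a polynomial-time approximation scheme (PTAS).

In this paper we study the same question for the StFQP, where a ratio $\mathbf x^\top C\mathbf x/\mathbf x^\top B\mathbf x$ is optimized over the standard simplex. Preisig [22] related this problem to copositivity. Amaral, Bomze and Júdice [1] derived Semidefinite Programming (SDP) bounds from its conic formulation. They also discussed two applications, the largest complementary eigenvalue of a symmetric pencil [23] and the minimal correction of an inconsistent linear system. The 2012 preprint of [1] announces a PTAS for the StFQP, but contains neither a precise statement nor a proof.

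The case $B=I$ is known in statistics as nonnegative principal component analysis. Its exact solution is NP-hard [19], as is that of related cone-constrained singular value problems [5]. Asteris, Papailiopoulos and Dimakis [3] gave guarantees that depend on the decay of the spectrum. Montanari and Richard [18] determined the optimal value for Gaussian data, and Bandeira, Kunisky and Wein [4] showed that for pure Gaussian noise the basic SDP bound is asymptotically the largest eigenvalue. Hardness results for other ratio objectives appear in [7, 8].

The closest earlier result that we know comes from quantum complexity. Building on Jeronimo and Wu [15], Bassirian, Fefferman and Marwaha [6] studied proofs with nonnegative amplitudes. In matrix terms, their work shows that the case $B=I$ is NP-hard to approximate within some constant close to one. They also use the folklore fact that splitting an eigenvector by signs loses only a constant factor, which is two for real matrices. These results leave open where the threshold lies, and whether copositive relaxations have a better constant guarantee than one eigenvalue computation.

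### 1.1 Contributions of the paper

We settle both questions for positive-definite $B$ with condition number at most any fixed $\kappa\ge1$.

- Eigenvector splitting achieves the ratio $1/(1+\kappa)$ (Theorem 1).
- Every larger constant ratio is NP-hard to achieve, even for positive-semidefinite $C$ (Theorem 3).
- For positive-semidefinite $C$, the worst-case ratio between the sum-of-squares bound of degree $\ell$ and the optimum tends to $1+\kappa$ whenever $2\le\ell=o(n)$ (Theorem 4). This result is unconditional and covers the SDP bounds of [1] for the StFQP.

One consequence is that, among matrices of spectral norm at most one, it is NP-hard to tell copositive matrices from those at distance $1-\varepsilon$ from the copositive cone. No such matrix has distance greater than one.

Several tools are borrowed. Lemma 2 is a matrix form of the product argument of Dinur and Steurer [12], and threshold repetition of games was studied by Rao [24]. Central limit arguments of the kind used in Lemma 3 appear in [17, 14, 10]. The functional in Lemma 6 follows Grigoriev [13], Schoenebeck [25] and Tulsiani [26]. The new step combines threshold repetition of a completely positive matrix with a strongly biased embedding into the orthant. This controls all nonnegative vectors, including those of very small support.

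### 1.2 Outline of the paper

Section 2 states the model and analyzes eigenvector splitting. The hardness theorem is proved in Section 3, and relaxation hierarchies are treated in Section 4. Section 5 presents the applications, and Section 6 concludes.

### 1.3 Notation and matrix cones

We write $\mathbf e$ for the all-ones vector, $E_n=\mathbf e\mathbf e^\top$, and $\Delta=\{\mathbf x\in\mathbb R^n_+:\mathbf e^\top\mathbf x=1\}$. The positive and negative parts of $\mathbf z$ are $\mathbf z^+$ and $\mathbf z^-$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, $\otimes$ is the Kronecker product, and $A\preceq B$ means that $B-A$ is positive-semidefinite (psd).

The cones of psd and of entrywise nonnegative symmetric matrices are $\mathcal P_n$ and $\mathcal N_n$. A symmetric matrix is *copositive* if its quadratic form is nonnegative on $\mathbb R^n_+$. It is *completely positive* if it is a sum of matrices $\mathbf g\mathbf g^\top$ with $\mathbf g\in\mathbb R^n_+$.

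## 2 The Standard Fractional Quadratic Problem

### 2.1 Problem formulation and model assumptions

We consider
$$\psi_{\max}=\max\left\{f(\mathbf x)=\frac{\mathbf x^\top C\mathbf x}{\mathbf x^\top B\mathbf x}:\mathbf x\in\Delta\right\},\tag{1}$$
where $C$ is symmetric and $B$ is positive-definite with $\lambda_{\max}(B)\le\kappa\lambda_{\min}(B)$. The minimization problem of [1] is obtained by changing the sign of $C$. By homogeneity, any nonzero nonnegative vector represents a feasible point. For $B=I$ we write $\pi(C)$ instead of $\psi_{\max}$.

Let $\psi_{\min}$ be the minimum of $f$ over $\Delta$. As in [9], accuracy is measured against the range of $f$. For $0\le\alpha\le1$, a feasible point is *$\alpha$-approximate* if
$$f(\mathbf x)-\psi_{\min}\ge\alpha(\psi_{\max}-\psi_{\min}).\tag{2}$$
If $C$ is psd, then (2) implies $f(\mathbf x)\ge\alpha\psi_{\max}$.

The grid method of [9] does extend to (1) under an additional assumption. Let $\Gamma$ be the ratio of the largest to the smallest value of $\mathbf x^\top B\mathbf x$ on $\Delta$. Let $\mathbf x^*$ be optimal and put $Q=\psi_{\max}B-C$. If $\hat{\mathbf x}$ is the mean of $j$ independent vertices of $\Delta$, drawn with probabilities $x^*_i$, then $\mathbb E\,\hat{\mathbf x}^\top Q\hat{\mathbf x}=\frac1j\sum_ix_i^*Q_{ii}$. Since $Q_{ii}\le B_{ii}(\psi_{\max}-\psi_{\min})$, some grid point is $(1-\Gamma/j)$-approximate. So a PTAS exists for bounded $\Gamma$. However, $\Gamma=n$ already for $B=I$.

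### 2.2 Spectral approach

**Theorem 1** *For $\mathbf z\in\mathbb R^n\setminus\{\mathbf o\}$, let $\mathbf x$ be a nonzero vector among $\mathbf z^+,\mathbf z^-$ with the larger value of $f$. Then*
$$f(\mathbf x)-\psi_{\min}\ge\frac{f(\mathbf z)-\psi_{\min}}{1+\kappa}.$$
*In particular, $\mathbf x$ is $\frac1{1+\kappa}$-approximate if $\mathbf z$ is an eigenvector for the largest eigenvalue $\lambda_{\max}(C,B)$ of the pencil $(C,B)$.*

**Proof.** After replacing $C$ by $C-\psi_{\min}B$, we have $\psi_{\min}=0$ and $C$ is copositive. The claim is clear if $\mathbf z^+$ or $\mathbf z^-$ vanishes. Otherwise write $\mathbf z^+=a\mathbf u$ and $\mathbf z^-=b\mathbf v$, with $a,b>0$ and $\mathbf u^\top B\mathbf u=\mathbf v^\top B\mathbf v=1$.

Copositivity at $\mathbf u+\mathbf v$ gives $\mathbf u^\top C\mathbf v\ge-f(\mathbf x)$. Hence $\mathbf z^\top C\mathbf z\le(a+b)^2f(\mathbf x)$.

Put $t=\mathbf u^\top B\mathbf v\ge-1$. The vectors $\mathbf u\pm\mathbf v$ have equal Euclidean norm, so $2+2t\le\kappa(2-2t)$, that is, $(1-t)/2\ge1/(1+\kappa)$. Therefore
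$$\mathbf z^\top B\mathbf z=\tfrac{1-t}2(a+b)^2+\tfrac{1+t}2(a-b)^2\ge\frac{(a+b)^2}{1+\kappa},$$
and $f(\mathbf z)\le(1+\kappa)f(\mathbf x)$. The last assertion follows from $\lambda_{\max}(C,B)\ge\psi_{\max}$. $\square$

An exact eigenvector is not needed. Applying Theorem 1 to $C$ and $-C$ shows that the spread of the eigenvalues of the pencil is at most $2(1+\kappa)(\psi_{\max}-\psi_{\min})$. If $f(\mathbf z)$ falls short of $\lambda_{\max}(C,B)$ by at most $\varepsilon/2$ times this spread, then $\mathbf x$ is $(\frac1{1+\kappa}-\varepsilon)$-approximate. For rational data, such a $\mathbf z$ can be computed in polynomial time.

For psd $C$, Theorem 1 also gives
$$\psi_{\max}\le\lambda_{\max}(C,B)\le(1+\kappa)\psi_{\max}.\tag{3}$$

## 3 Complete positivity and hardness of the StFQP

### 3.1 Labeling formulation

Let $V$ be a finite set of *blocks* and $\Sigma$ a finite set of *labels*. A vector $\mathbf b\in\mathbb R^{V\times\Sigma}$ consists of subvectors $\mathbf b_v\in\mathbb R^\Sigma$, and we put
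$$\|\mathbf b\|_{2,1}^2=\sum_{v\in V}\|\mathbf b_v\|_1^2 .$$
For a *labeling* $\sigma:V\to\Sigma$, let $\mathbf h_\sigma$ be the unit vector with entries $|V|^{-1/2}$ at the positions $(v,\sigma(v))$. For a psd matrix $K$ indexed by $V\times\Sigma$, let $K_\sigma$ be its principal submatrix on these positions, and define
$$\operatorname{val}(K)=\max_\sigma\mathbf h_\sigma^\top K\mathbf h_\sigma,\qquad \nu(K)=\max\{\mathbf b^\top K\mathbf b:\|\mathbf b\|_{2,1}\le1\}.$$
Both quantities are monotone with respect to $\preceq$. Moreover, $\nu$ is sublinear, $\nu(I)=1$, and
$$\nu(K)=\max_\sigma\lambda_{\max}(K_\sigma).\tag{4}$$
The inequality $\ge$ in (4) is immediate. For the converse, choose in each nonzero block a label $a$ with probability $|b_{va}|/\|\mathbf b_v\|_1$. Place $\operatorname{sign}(b_{va})\|\mathbf b_v\|_1$ at that position and zeros elsewhere. The resulting random vector has mean $\mathbf b$ and Euclidean norm $\|\mathbf b\|_{2,1}$, so Jensen's inequality applies.

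Our only input from complexity theory is the gap version of bounded-degree Max-Cut, which follows from the PCP theorem [2] and the reductions in [20]. For a graph on $N$ vertices with degrees at most $D$, let $\operatorname{cut}(\sigma)$ be $2/(DN)$ times the number of edges cut by the bipartition $\sigma$. *There are an integer $D$ and a rational $\gamma\in(0,1)$ such that, given such a graph and a rational $c_0\in[0,1]$, it is NP-hard to distinguish $\max_\sigma\operatorname{cut}(\sigma)\ge c_0$ from $\max_\sigma\operatorname{cut}(\sigma)\le c_0-\gamma$.*

**Lemma 1** *There is a rational constant $g\in(0,\frac14)$ for which the following problem is NP-hard. Given a rational completely positive matrix $M\preceq I$ with two labels per block, and a rational $c\in[\frac14,\frac34]$, distinguish $\operatorname{val}(M)\ge c$ from $\nu(M)\le c-g$.*

**Proof.** Let $A$ be the adjacency matrix of a Max-Cut instance. The blocks are its vertices, and the labels are the two sides of a cut. Put $\vartheta=2\gamma/9$ and
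$$M=\frac14\left[\frac{E_{2N}}N+\vartheta\left(I+\frac1D\,A\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\right)\right],\qquad c=\frac{1+\vartheta+\vartheta c_0}4 .$$
The matrix in round brackets is nonnegative and diagonally dominant. It is therefore a nonnegative combination of matrices $\mathbf g\mathbf g^\top$, where $\mathbf g$ is a zero-one vector with at most two ones. So $M$ is completely positive, and $\|M\|\le(2+2\vartheta)/4\le1$.

Let $A^\sigma$ be the adjacency matrix of the edges cut by $\sigma$, and let $\mathbf u=\mathbf e/\sqrt N$. Then
$$4M_\sigma=\mathbf u\mathbf u^\top+\vartheta(I+A^\sigma/D),\qquad \mathbf u^\top(A^\sigma/D)\mathbf u=\operatorname{cut}(\sigma).$$
Hence $\operatorname{cut}(\sigma)\ge c_0$ implies $\operatorname{val}(M)\ge c$.

Now let $\mathbf y$ be a unit vector whose component orthogonal to $\mathbf u$ has norm $t$. Since $\|A^\sigma/D\|\le1$,
$$4\,\mathbf y^\top M_\sigma\mathbf y\le1-t^2+\vartheta\,(1+\operatorname{cut}(\sigma)+3t)\le1+\vartheta+\vartheta\operatorname{cut}(\sigma)+\tfrac94\vartheta^2 .$$
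We have $\frac94\vartheta^2=\vartheta\gamma/2$. If all cuts have value at most $c_0-\gamma$, then (4) gives $\nu(M)\le c-g$ with $g=\vartheta\gamma/8$. $\square$

### 3.2 Products of completely positive matrices

Complete positivity is what allows us to enlarge this gap.

**Lemma 2** *Let $K$ be psd on $V\times\Sigma$, and let $K'$ be completely positive on $V'\times\Sigma'$. Regard $K\otimes K'$ as having blocks $V\times V'$ and labels $\Sigma\times\Sigma'$. Then*
$$\nu(K\otimes K')\le\nu(K)\,\nu(K').$$

**Proof.** Write $K'=\sum_i\mathbf g_i\mathbf g_i^\top$ with $\mathbf g_i\ge\mathbf o$. Split a vector $\mathbf b$ into subvectors $\mathbf b_{va}\in\mathbb R^{V'\times\Sigma'}$, and let $\bar{\mathbf b}_v=\sum_a|\mathbf b_{va}|$, with entrywise absolute values. Let $\mathbf c_i\in\mathbb R^{V\times\Sigma}$ have entries $\mathbf g_i^\top\mathbf b_{va}$. Nonnegativity of $\mathbf g_i$ gives $\sum_a|\mathbf g_i^\top\mathbf b_{va}|\le\mathbf g_i^\top\bar{\mathbf b}_v$. Therefore
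$$\mathbf b^\top(K\otimes K')\mathbf b=\sum_i\mathbf c_i^\top K\mathbf c_i\le\nu(K)\sum_{i,v}(\mathbf g_i^\top\bar{\mathbf b}_v)^2=\nu(K)\sum_v\bar{\mathbf b}_v^\top K'\bar{\mathbf b}_v .$$
The last sum is at most $\nu(K')\sum_v\|\bar{\mathbf b}_v\|_{2,1}^2=\nu(K')\|\mathbf b\|_{2,1}^2$. $\square$

**Theorem 2** *For every $\eta\in(0,\frac12)$ there is a label set $\Sigma$ for which the following problem is NP-hard. Given a rational matrix $T$ on $V\times\Sigma$ with $O\preceq T\preceq I$, distinguish $\operatorname{val}(T)\ge1-\eta$ from $\nu(T)\le\eta$.*

**Proof.** Take $(M,c)$ from Lemma 1, put $\theta=c-g/2$, and fix $k$ with $\exp(-g^2k/2)\le\eta$. With $M^{(1)}=M$ and $M^{(0)}=I-M$, define
$$T=\sum_{\mathbf j\in\{0,1\}^k:\ \mathbf e^\top\mathbf j\ge\theta k}M^{(j_1)}\otimes\cdots\otimes M^{(j_k)}.$$
This matrix has $2^k$ labels per block and is computable in polynomial time. Each summand is psd, and the sum over all $\mathbf j\in\{0,1\}^k$ is $I$. Hence $O\preceq T\preceq I$.

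Suppose that $p=\mathbf h_\sigma^\top M\mathbf h_\sigma\ge c$. The vector $\mathbf h_\sigma^{\otimes k}$ belongs to the product labeling. Its value under $T$ is the probability that a binomial variable with parameters $k,p$ is at least $\theta k$. By Hoeffding's inequality, this is at least $1-\exp(-g^2k/2)$.

Suppose instead that $\nu(M)\le s=c-g$, and let $t>0$. Give every $\mathbf j\in\{0,1\}^k$ the weight $\exp(t\,\mathbf e^\top\mathbf j-t\theta k)$, which is at least one for the terms of $T$. This yields
$$T\preceq\exp(-t\theta k)\,K^{\otimes k},\qquad K=I+(\exp(t)-1)M .$$
The matrix $K$ is completely positive, and Hoeffding's lemma gives
$$\nu(K)\le1-s+s\exp(t)\le\exp(ts+t^2/8).$$
By Lemma 2, $\nu(T)\le\exp(k(t^2/8-tg/2))$. For $t=2g$ this equals $\exp(-g^2k/2)\le\eta$. $\square$

### 3.3 From labelings to the nonnegative orthant

We now embed $\mathbb R^\Sigma$ isometrically so that coordinate vectors become almost nonnegative, while vectors without large coordinates become balanced in sign.

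Fix an integer $q\ge2$ and give $\Omega=\{1,\dots,q\}^\Sigma$ the uniform distribution. The variables
$$X_a(\omega)=\frac{q\,\mathbf 1[\omega_a=1]-1}{\sqrt{q-1}},\qquad a\in\Sigma,$$
are independent, with mean $0$, variance $1$ and $\mathbb E|X_a|^3\le\sqrt q$. The matrix $W$ with entries $W_{\omega a}=X_a(\omega)/\sqrt{|\Omega|}$ therefore has orthonormal columns. Define
$$\Lambda_q(T)=(I_V\otimes W)\,T\,(I_V\otimes W)^\top .$$
This matrix has order $|V|q^{|\Sigma|}$. It is rational if $T$ is, and $O\preceq T\preceq I$ implies $O\preceq\Lambda_q(T)\preceq I$.

For a labeling $\sigma$, let $\mathbf x_\sigma\in\Delta$ be uniform on the positions $(v,\omega)$ with $\omega_{\sigma(v)}=1$. Its norm does not depend on $\sigma$. The matrix $W^\top$ maps the indicator of $\{\omega_a=1\}$, scaled to unit norm, to $\sqrt{1-1/q}$ times the $a$-th coordinate vector. Consequently
$$\frac{\mathbf x_\sigma^\top\Lambda_q(T)\mathbf x_\sigma}{\|\mathbf x_\sigma\|^2}=\Big(1-\frac1q\Big)\mathbf h_\sigma^\top T\mathbf h_\sigma.\tag{5}$$

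It is essential that the next estimate does not depend on $|\Sigma|$.

**Lemma 3** *Let $\rho>0$ and $\mathbf x\in\mathbb R^\Omega_+$. Then $W^\top\mathbf x=\mathbf b'+\mathbf b''$, where*
$$\|\mathbf b'\|_1\le\sqrt q\,\rho^{-3}\|\mathbf x\|,\qquad\|\mathbf b''\|\le\Big(\frac1{\sqrt2}+3\rho\Big)\|\mathbf x\|.$$

**Proof.** Assume $\|\mathbf x\|=1$, so that $\mathbf b=W^\top\mathbf x$ has norm at most one. Let $\mathbf b'$ retain the entries of $\mathbf b$ whose absolute value exceeds $\tau=\rho^3/\sqrt q$, and let $\mathbf b''=\mathbf b-\mathbf b'$. Then $\|\mathbf b'\|_1\le1/\tau$.

Put $\beta=\|\mathbf b''\|$ and $Z=\sum_ab''_aX_a$. Since $\mathbf x$ is nonnegative,
$$\beta^2=\mathbf x^\top W\mathbf b''\le\|(W\mathbf b'')^+\|=\big(\mathbb E(Z^+)^2\big)^{1/2}.\tag{6}$$
Consider $\varphi(t)=\frac1\rho\int_0^\rho((t+u)^+)^2\,du$. It satisfies $(t^+)^2\le\varphi(t)\le(t^++\rho)^2$, and $\varphi''$ is Lipschitz with constant $2/\rho$.

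Replace the variables $X_a$ in $Z$, one at a time, by independent copies of a standard Gaussian $G$. The first two moments agree. By Taylor's formula, step $a$ therefore changes the expectation of $\varphi$ by at most
$$\frac{|b''_a|^3}{3\rho}\big(\mathbb E|X_a|^3+\mathbb E|G|^3\big)\le\frac{\sqrt q}\rho|b''_a|^3 .$$
Since $\sum_a|b_a''|^3\le\tau$, the total change is at most $\rho^2$. Using $\mathbb E(G^+)^2=\frac12$, we obtain
$$\mathbb E(Z^+)^2\le\mathbb E\varphi(\beta G)+\rho^2\le\Big(\frac\beta{\sqrt2}+\rho\Big)^2+\rho^2 .$$
Now (6) gives $\beta^2\le\beta/\sqrt2+2\rho$. If $\beta\ge1/\sqrt2$, division by $\beta$ yields $\beta\le1/\sqrt2+3\rho$. Otherwise this bound is trivial. $\square$

**Lemma 4** *If $O\preceq T\preceq I$, then*
$$\Big(1-\frac1q\Big)\operatorname{val}(T)\le\pi(\Lambda_q(T))\le\Big(\frac1{\sqrt2}+4\,(q\,\nu(T))^{1/8}\Big)^2 .$$

**Proof.** The first inequality follows from (5). For the second, assume $T\ne O$ and put $\rho=(q\,\nu(T))^{1/8}$. Given $\mathbf x\ge\mathbf o$, apply Lemma 3 to every block $\mathbf x_v$ and collect the parts in vectors $\mathbf b',\mathbf b''$. Then
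$$\big(\mathbf x^\top\Lambda_q(T)\mathbf x\big)^{1/2}=\|T^{1/2}(\mathbf b'+\mathbf b'')\|\le\sqrt{\nu(T)}\,\|\mathbf b'\|_{2,1}+\|\mathbf b''\|\le\Big(\rho+\frac1{\sqrt2}+3\rho\Big)\|\mathbf x\|.\quad\square$$

### 3.4 The approximation threshold

Given $O\preceq C\preceq I$, we choose the denominator
$$B=\kappa I-(\kappa-1)C,\tag{7}$$
which satisfies $I\preceq B\preceq\kappa I$. Then
$$\psi_{\max}=F_\kappa(\pi(C)),\qquad F_\kappa(t)=\frac t{\kappa-(\kappa-1)t}.\tag{8}$$
Indeed, $F_\kappa$ is continuous and increasing on $[0,1]$. Note that $F_\kappa(\frac12)=\frac1{1+\kappa}$ and $F_\kappa(1)=1$.

**Theorem 3** *Fix a rational $\kappa\ge1$ and $\varepsilon\in(0,\frac14)$. For rational matrices with $O\preceq C\preceq I\preceq B\preceq\kappa I$, it is NP-hard to distinguish*
$$\psi_{\max}\ge1-\varepsilon\qquad\text{from}\qquad\psi_{\max}\le\frac1{1+\kappa}+\varepsilon .$$
*Consequently, unless P = NP, no polynomial-time algorithm finds $\alpha$-approximate points of (1) for a constant $\alpha>1/(1+\kappa)$.*

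**Proof.** Choose $q$ large and then $\eta$ small, so that
$$F_\kappa\big((1-\tfrac1q)(1-\eta)\big)\ge1-\varepsilon,\qquad F_\kappa\Big(\big(\tfrac1{\sqrt2}+4(q\eta)^{1/8}\big)^2\Big)\le\frac1{1+\kappa}+\varepsilon,\tag{9}$$
with both arguments in $[0,1]$. Take $T$ from Theorem 2, put $C=\Lambda_q(T)$, and define $B$ by (7). Since $q$ and $|\Sigma|$ are constants, this takes polynomial time. Lemma 4 and (8) give the stated gap.

For the last assertion, take $\varepsilon$ with $\alpha(1-\varepsilon)>\frac1{1+\kappa}+\varepsilon$. As $C$ is psd, the value of an $\alpha$-approximate point separates the two cases. $\square$

Both ends of the gap are best possible. By (3), $\frac1{1+\kappa}$ cannot be replaced by a smaller constant unless P = NP. Nor can $1-\varepsilon$ be replaced by $1$, because $\psi_{\max}=1$ holds exactly when the linear system $(B-C)\mathbf x=\mathbf o$, $\mathbf x\in\Delta$, is feasible.

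## 4 Bounds based on copositive relaxations

### 4.1 Formulation

The value $\psi_{\max}$ is the least $\lambda$ for which $\lambda B-C$ is copositive [22, 1]. Let $\psi^{(\ell)}$ be the infimum of all $\lambda$ that admit a certificate
$$\mathbf x^\top(\lambda B-C)\mathbf x=\sum_jp_j(\sqrt{x_1},\dots,\sqrt{x_n})^2\quad\text{for all }\mathbf x\in\Delta,\tag{10}$$
with polynomials $p_j$ of degree at most $\ell$.

This format includes the usual certificates:

- Membership of $\lambda B-C$ in $\mathcal P_n+\mathcal N_n$, which defines the SDP bound of [1], gives (10) with $\ell=2$. The additional primal constraint $X\le E_n$ proposed there is redundant when $B\succeq I$.
- Membership in Parrilo's cone $\mathcal K_n^r$ [21] gives (10) with $\ell=r+2$.
- Any identity on $\Delta$ whose terms are monomials times squares, each of degree at most $\ell$ in $\mathbf x$, gives (10). This covers the certificates of [9, 16].

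For psd $C$ and $\ell\ge2$, inequality (3) gives
$$\psi_{\max}\le\psi^{(\ell)}\le\lambda_{\max}(C,B)\le(1+\kappa)\psi_{\max}.\tag{11}$$
Kronecker powers would enlarge the dimension too much to show that (11) is sharp for $\ell$ proportional to $n$. We therefore replace Theorem 2 by a random construction of linear size.

### 4.2 Instances of linear size

Fix a power of two $R=2^k\ge4$, and put $\Sigma=\mathbb F_2^k$, $d=R-1$ and $D=R^2$. For a large multiple $m$ of $D$, we use a simple bipartite graph with a set $V$ of $m$ left vertices of degree $d$, and $N=md/D$ right vertices of degree $D$. We require two properties, where $\delta_0>0$ depends only on $R$:

(a) the second singular value of the biadjacency matrix $A$ is at most $2\sqrt D$;

(b) every set of $t\le\delta_0m$ vertices spans at most $10t/9$ edges.

A uniformly random graph with these degrees has both properties with probability tending to one. For (a), Brito, Dumitriu and Harris [11] proved that, for fixed degrees, the second singular value is asymptotically almost surely at most $\sqrt{d-1}+\sqrt{D-1}+o(1)$.

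For (b), consider the configuration model and let $t\le m/D$. The expected number of violating sets of size $t$ is at most
$$(6m/t)^t\,2^{Dt}\,(Dt/m)^{10t/9}=\big(c_R(t/m)^{1/9}\big)^t,$$
where $c_R$ depends only on $R$. For small $\delta_0$, the sum over $1\le t\le\delta_0m$ tends to zero. The configuration model is simple with probability bounded away from zero, so (b) follows.

At each $v\in V$, assign the $d$ nonzero elements of $\Sigma$ bijectively to the edges $vi$, and call them $a_{vi}$. Given signs $s_{vi}=\pm1$, define a matrix $U$ with rows indexed by $V\times\Sigma$ and $N$ columns by
$$U_{(v,a),i}=\frac{s_{vi}(-1)^{a_{vi}\cdot a}}{\sqrt{RD}}\quad\text{if $vi$ is an edge},$$
and by zero otherwise. Orthogonality of characters shows that the columns of $U$ are orthonormal. So $T=UU^\top$ is a rational orthogonal projector.

**Lemma 5** *The signs can be chosen so that $\nu(T)\le25R^{-1/4}$.*

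**Proof.** Let $U_\sigma$ consist of the rows $(v,\sigma(v))$ of $U$. By (4), $\nu(T)=\max_\sigma\|U_\sigma\|^2$.

Choose the signs independently and uniformly. For fixed $\mathbf z\in\{\pm1\}^N$, the variables
$$Y_v=R^{-2}\max_{a\in\Sigma}\Big(\sum_{i\sim v}s_{vi}(-1)^{a_{vi}\cdot a}z_i\Big)^2\in[0,1]$$
are independent. Each inner sum has fourth moment at most $3d^2$, so
$$\mathbb EY_v\le R^{-2}(3Rd^2)^{1/2}\le\sqrt3R^{-1/2}.$$
By Hoeffding's inequality, the event $\sum_vY_v>3mR^{-1/2}$ has probability at most $\exp(-2m/R)\le\exp(-2N)$. Hence some choice of signs avoids this event for all $2^N$ vectors $\mathbf z$. For this choice and every $\sigma$,
$$\|U_\sigma\mathbf z\|^2\le\frac RD\cdot3mR^{-1/2}\le4NR^{-1/2}.$$
By convexity, $\|U_\sigma\mathbf z\|\le2R^{-1/4}\sqrt N\|\mathbf z\|_\infty$ for all $\mathbf z\in\mathbb R^N$.

Now split a unit vector as $\mathbf z=\mathbf z'+\mathbf z''$, where $\mathbf z'$ retains the entries of absolute value at most $R^{1/8}/\sqrt N$. Then $\|U_\sigma\mathbf z'\|\le2R^{-1/8}$ and $\|\mathbf z''\|_1\le R^{-1/8}\sqrt N$. The largest singular value of $A$ is $\sqrt{dD}$, with constant singular vectors. So (a) gives
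$$\|U_\sigma\mathbf z''\|\le\frac{\|A|\mathbf z''|\|}{\sqrt{RD}}\le\frac{\sqrt{dD}\,R^{-1/8}+2\sqrt D}{\sqrt{RD}}\le3R^{-1/8}.$$
Thus $\|U_\sigma\|\le5R^{-1/8}$. $\square$

### 4.3 Limits of the hierarchies

For $\xi\in\Sigma^V$, let $|\xi|$ be the number of its nonzero components, and put $\chi_\xi(\sigma)=(-1)^{\sum_v\xi_v\cdot\sigma(v)}$. These characters form a basis of the real functions of a labeling. We say that a function has *degree at most $w$* if it is a combination of characters with $|\xi|\le w$.

**Lemma 6** *Let $w=\lfloor\delta_0m/(8R)\rfloor\ge2$. There is a linear functional $L$ on the functions of degree at most $w$ such that $L(1)=1$, $L(p^2)\ge0$ for all $p$ of degree at most $w/2$, and*
$$L(\mathbf h_\sigma^\top T\mathbf h_\sigma)=1-1/R.$$

**Proof.** Call an edge set $H$ *even* if every right vertex meets an even number of its edges. Let $b(H)$ be the number of left vertices met by $H$, and put
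$$s(H)=\prod_{vi\in H}s_{vi},\qquad(\partial H)_v=\sum_{i:\,vi\in H}a_{vi}.$$
We first show that
$$H\text{ even and }b(H)\le8w\quad\Longrightarrow\quad b(H)\le4|\partial H|.\tag{12}$$
Such a set meets at most $b(H)+|H|/2\le R\,b(H)\le\delta_0m$ vertices. By (b), $|H|\le\frac{10}9(b(H)+|H|/2)$, that is, $|H|\le\frac52b(H)$. A left vertex met by $H$ with $(\partial H)_v=0$ meets at least three edges of $H$, because its elements $a_{vi}$ are distinct and nonzero. Hence $|H|\ge3b(H)-2|\partial H|$, and (12) follows.

Call $\xi$ *derivable* if $|\xi|\le w$ and $\xi=\partial H$ for an even $H$ with $b(H)\le4w$. This $H$ is unique, by (12) applied to the symmetric difference of two candidates. Put $L(\chi_\xi)=s(H)$ for derivable $\xi$, and $L(\chi_\xi)=0$ otherwise. The empty set gives $L(1)=1$.

Suppose that $\xi$ and $\xi'$ are derivable and $|\xi+\xi'|\le w$. Applying (12) to the symmetric difference of their edge sets shows that $\xi+\xi'$ is derivable, with
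$$L(\chi_{\xi+\xi'})=L(\chi_\xi)L(\chi_{\xi'}).$$
Hence, on $\{\xi:|\xi|\le w/2\}$, having a derivable sum is an equivalence relation. The matrix with entries $L(\chi_\xi\chi_{\xi'})$ is block diagonal with respect to its classes. In the class of $\xi_0$, its entries equal $L(\chi_{\xi+\xi_0})L(\chi_{\xi'+\xi_0})$. So this matrix is psd, which proves $L(p^2)\ge0$.

Finally,
$$\mathbf h_\sigma^\top T\mathbf h_\sigma=\frac1{mRD}\sum_{i=1}^N\Big(\sum_{v\sim i}s_{vi}(-1)^{a_{vi}\cdot\sigma(v)}\Big)^2 .$$
Each of the $ND^2$ terms in the expanded sum has the form $s(H)\chi_{\partial H}$, where $H$ is even and has at most two edges. The functional $L$ maps each such term to $1$. The total is $ND/(mR)=1-1/R$. $\square$

**Theorem 4** *For all $\kappa\ge1$ and $\varepsilon\in(0,\frac14)$ there is $\delta>0$ with the following property. For every sufficiently large $n$ there are matrices of order $n$ with $O\preceq C\preceq I\preceq B\preceq\kappa I$ such that*
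$$\psi_{\max}\le\frac1{1+\kappa}+\varepsilon\qquad\text{and}\qquad\psi^{(\ell)}\ge1-\varepsilon\quad\text{for all }\ell\le\delta n .$$
*Hence, if $2\le\ell=o(n)$, the supremum of $\psi^{(\ell)}/\psi_{\max}$ over the instances of (1) with psd $C\ne O$ tends to $1+\kappa$ as $n\to\infty$.*

**Proof.** Choose $q$ and $\eta$ as in (9), and then $R$ with $25R^{-1/4}\le\eta$. Take $T$ from Lemma 5, put $C=\Lambda_q(T)$, and define $B$ by (7). The order of these matrices is $n=mq^R$. The bound on $\psi_{\max}$ follows from Lemma 4, (8) and (9).

Suppose that (10) holds with $\ell\le w/2$, and substitute $\mathbf x=\mathbf x_\sigma$. The square root of coordinate $(v,\omega)$ depends only on $\sigma(v)$. So every $p_j$ becomes a function of $\sigma$ of degree at most $\ell$. Apply $L$ and divide by the constant $\|\mathbf x_\sigma\|^2$. By (5) and Lemma 6,
$$\lambda(\kappa-(\kappa-1)t)-t\ge0,\qquad t=(1-1/q)(1-1/R).$$
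Since $1/R\le\eta$, we get $\lambda\ge F_\kappa(t)\ge1-\varepsilon$. For large $m$, the number $w/2$ is at least a constant multiple of $n$.

Other large orders are reached by appending a bounded number of zero rows and columns to $C$, and zeros to $\mathbf x_\sigma$. The last assertion follows from (11). $\square$

## 5 Applications

### 5.1 Symmetric eigenvalue complementarity problem

A number $\lambda>0$ is a complementary eigenvalue of $(C,B)$ if some $\mathbf x\in\Delta$ satisfies
$$(\lambda B-C)\mathbf x\ge\mathbf o,\qquad\mathbf x^\top(\lambda B-C)\mathbf x=0 .$$
These are the stationarity conditions of (1), with $\lambda=f(\mathbf x)$ [23]. For psd $C\ne O$, the largest complementary eigenvalue is therefore $\psi_{\max}$. Theorems 1 and 3 give the following result.

**Corollary 5.1** *Fix a rational $\kappa\ge1$. For psd $C\neq O$ and positive-definite $B$ of condition number at most $\kappa$, the largest complementary eigenvalue can be approximated in polynomial time within every constant ratio below $1/(1+\kappa)$. Every constant ratio above $1/(1+\kappa)$ is NP-hard. For nonnegative principal component analysis, where $B=I$, the threshold is $1/2$.*

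### 5.2 Inconsistent systems of linear constraints

Consider the corrections of $[A,\mathbf a]$ that make the system $A\mathbf x=\mathbf a$, $\mathbf x\ge\mathbf o$ feasible. By [1, Section 4.3], the infimum of their squared Frobenius norms is
$$\phi=\inf_{\mathbf x\ge\mathbf o}\frac{\|A\mathbf x-\mathbf a\|^2}{1+\|\mathbf x\|^2}.$$
Put $P=[-\mathbf a,A]$. By homogeneity and continuity, $\phi=1-\pi(I-P^\top P)$.

Let $\phi_0=\lambda_{\min}(P^\top P)$ be the total least squares value without sign constraints. If $\|P\|\le1$, then (3) gives $\phi_0\le\phi\le(1+\phi_0)/2$. So it is easy to distinguish $\phi\le\varepsilon$ from $\phi\ge\frac12+\varepsilon$.

**Corollary 5.2** *For every $\varepsilon\in(0,\frac14)$ and rational data with $\|P\|\le1$, it is NP-hard to distinguish $\phi\le\varepsilon$ from $\phi\ge\frac12-\varepsilon$.*

**Proof.** Take $T$ from Theorem 2 and put $P=I-\Lambda_q(T)$. Then $I-P^\top P=\Lambda_q(T')$ with $T'=2T-T^2$. We have $T\preceq T'\preceq2T$ and $T'\preceq I$. Hence $\operatorname{val}(T')\ge\operatorname{val}(T)$ and $\nu(T')\le2\nu(T)$. Apply Lemma 4 to $T'$, with $q$ large and then $\eta$ small. $\square$

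### 5.3 Copositivity detection

The spectral-norm distance from a symmetric matrix $Q$ to the copositive cone is $\max\{0,\pi(-Q)\}$. It never exceeds $\|Q\|$.

**Corollary 5.3** *Let $\varepsilon\in(0,1)$, and measure distances in the spectral norm.*

*(a) For rational $Q$ with $\|Q\|\le1$, it is NP-hard to distinguish copositive matrices from matrices at distance at least $1-\varepsilon$ from the copositive cone.*

*(b) There is $\delta>0$ such that, for every large $n$, some copositive matrix $Q$ of order $n$ with $\|Q\|\le1$ has distance at least $1-\varepsilon$ from $\mathcal K^r_n$ for all $r\le\delta n$.*

**Proof.** Take $C$ from Theorem 3 or Theorem 4, with $\kappa=1$ and a rational accuracy $0<\varepsilon'\le\varepsilon/6$. Put
$$Q=I-\frac2{1+2\varepsilon'}\,C .$$
Then $\|Q\|\le1$, and $Q$ is copositive if $\pi(C)\le\frac12+\varepsilon'$. If $\pi(C)\ge1-\varepsilon'$, then $\pi(-Q)\ge\frac{1-4\varepsilon'}{1+2\varepsilon'}\ge1-\varepsilon$. This proves (a).

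For (b), the convex cone $\mathcal K_n^r$ contains $\mathcal P_n$. So if it contains a matrix within distance $t$ of $Q$, it also contains $Q+tI$. This gives $\psi^{(r+2)}\le(1+t)(1+2\varepsilon')/2$, and Theorem 4 forces $t\ge1-\varepsilon$. $\square$

## 6 Conclusions

For positive-definite denominators of condition number at most a fixed $\kappa$, the approximation threshold of the StFQP is $1/(1+\kappa)$ unless P = NP, and one eigenvector attains it. The sum-of-squares hierarchies approximate the StQP to any fixed accuracy at a constant level. For the StFQP they need a level proportional to the dimension before their worst-case ratio improves on the eigenvalue bound by any constant.

These are asymptotic worst-case statements, with constants that grow quickly as $\varepsilon$ decreases. They do not conflict with good performance of SDP bounds on instances of moderate size. Two questions remain open. The first is how large a dimension-dependent gain over $1/(1+\kappa)$ is possible in polynomial time. The second is whether, under a standard complexity hypothesis, a constant gain requires time $2^{\Omega(n)}$ for every algorithm.

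## References

[1] P. Amaral, I.M. Bomze, and J. Júdice. Copositivity and constrained fractional quadratic problems. *Mathematical Programming*, 146:325–350, 2014. Preprint version of September 7, 2012.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[3] M. Asteris, D. Papailiopoulos, and A.G. Dimakis. Nonnegative sparse PCA with provable guarantees. In *Proceedings of ICML*, 2014.

[4] A.S. Bandeira, D. Kunisky, and A.S. Wein. Average-case integrality gap for non-negative principal component analysis. In *Proceedings of Mathematical and Scientific Machine Learning*, 2021.

[5] G. Barbarino, N. Gillis, and D. Sossa. Computing cone-constrained singular values of matrices. arXiv:2504.04069, 2025.

[6] R. Bassirian, B. Fefferman, and K. Marwaha. Quantum Merlin-Arthur and proofs without relative phase. In *Proceedings of ITCS*, 2024.

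[7] A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan. On quadratic programming with a ratio objective. arXiv:1101.1710, 2011.

[8] V. Bhattiprolu. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531, 2026.

[9] I.M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24:163–185, 2002.

[10] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

[11] G. Brito, I. Dumitriu, and K.D. Harris. Spectral gap in random bipartite biregular graphs and applications. *Combinatorics, Probability and Computing*, 31:229–267, 2022.

[12] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

[13] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

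[14] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12, 2016.

[15] F.G. Jeronimo and P. Wu. The power of unentangled quantum proofs with non-negative amplitudes. In *Proceedings of STOC*, 2023.

[16] D. Jibetean and E. de Klerk. Global optimization of rational functions: a semidefinite programming approach. *Mathematical Programming*, 106:93–109, 2006.

[17] G. Kindler, A. Naor, and G. Schechtman. The UGC hardness threshold of the $L_p$ Grothendieck problem. *Mathematics of Operations Research*, 35:267–283, 2010.

[18] A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 62:1458–1484, 2016.

[19] K.G. Murty and S.N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129, 1987.

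[20] C.H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[21] P.A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, California Institute of Technology, 2000.

[22] J.C. Preisig. Copositivity and the minimization of quadratic functions with nonnegativity and quadratic equality constraints. *SIAM Journal on Control and Optimization*, 34:1135–1150, 1996.

[23] M.G. Queiroz, J. Júdice, and C. Humes, Jr. The symmetric eigenvalue complementarity problem. *Mathematics of Computation*, 73:1849–1863, 2004.

[24] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing*, 40:1871–1891, 2011.

[25] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Proceedings of FOCS*, 2008.

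[26] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *Proceedings of STOC*, 2009.
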